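\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate,booktabs,algorithm,bm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{prob}{Problem}

\def\A{\bm{A}} \def\B{\bm{B}} \def\C{\bm{C}} \def\D{\bm{D}}
\def\G{\bm{G}} \def\I{\bm{I}} \def\J{\bm{J}} \def\Q{\bm{Q}}
\def\R{\bm{R}} \def\Sk{\bm{S}} \def\W{\bm{W}} \def\X{\bm{X}}
\def\Y{\bm{Y}} \def\Z{\bm{Z}} \def\0{\bm{0}}
\def\va{\bm{a}} \def\vc{\bm{c}} \def\ve{\bm{e}} \def\vg{\bm{g}}
\def\vr{\bm{r}} \def\vu{\bm{u}} \def\vv{\bm{v}} \def\vw{\bm{w}}
\def\vx{\bm{x}} \def\vy{\bm{y}} \def\vz{\bm{z}}
\def\Real{\mathbb{R}} \def\FF{\mathbb{F}} \def\Ex{\mathbb{E}}
\def\EC{\mathcal{E}} \def\RC{\mathcal{R}} \def\SC{\mathcal{S}} \def\VC{\mathcal{V}}
\def\Ot{\widetilde{O}}

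\title{Deterministic Low-Rank Approximations Below the Square-Root Barrier
by Successive Projections with Block Pivots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Randomized subspace iteration finds a nearly optimal rank-$k$ approximation
to an $n \times n$ matrix with a few passes and the memory of a few columns.
Mizutani and Tanaka (2017) replaced its random start with the output of the
successive projection algorithm, and asked what can then be guaranteed for a
general matrix. With comparable resources, the known deterministic methods
guarantee only an $L_2$ norm error of about $\sqrt{n}$ times the best one.

We show that the square root can be beaten. For fixed $k$, we give an explicit
deterministic algorithm whose error is $O(n^{1/3})$ times the best one for
every matrix. It makes a constant number of passes, stores $\Ot(n)$ numbers and
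takes $\Ot(n^2)$ arithmetic operations. More generally, a factor $O(\rho)$ with
$\rho \le n^{1/3}$ costs memory $\Ot(n^2/\rho^3)$, where Frequent Directions
uses $n^2/\rho^2$. We then prove two lower bounds on the number of passes times
the number of bits of memory. The product is $\Omega(n^2/\rho^2)$ for every
deterministic algorithm that also certifies its error. Thus the square root is
the price of the certificate, and not of the approximation. Without a
certificate, the product is still $\Omega(n^2/\rho^4)$. Hence no inexpensive
deterministic start can reproduce the gap-free bound of randomized subspace
iteration.
\end{abstract}

\section{Introduction} \label{Sec: intro}

Let $\A \in \Real^{d \times m}$, $n = \min\{d,m\}$ and $1 \le k < n$.
No matrix of rank at most $k$ is closer to $\A$ in the $L_2$ norm than
$\sigma_{k+1}$, the $(k+1)$th largest singular value of $\A$.
For large matrices, one settles for the following relaxation.

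\begin{prob} \label{Prob: main}
Given $\rho \ge 1$, find a matrix $\Q$ with at most $k$ orthonormal columns
such that $\B = \Q\Q^\top\A$ satisfies $\|\A - \B\|_2 \le \rho\,\sigma_{k+1}$.
\end{prob}

We call $\rho$ the {\it factor} of the approximation.
Randomized subspace iteration applies $(\A\A^\top)^q\A$ to a Gaussian matrix
with $O(k)$ columns. Its factor is of order $n^{1/(4q+2)}$, whatever the
singular values are \cite{Hal11, Woo14}. Such a bound is called {\it gap-free}.

In a study of separable nonnegative matrix factorization, Mizutani and Tanaka
\cite{Miz17} made the iteration deterministic. They started it from $k$ columns
chosen by the successive projection algorithm (SPA), and proved a factor close
to one for separable matrices with small noise. They asked how the method
behaves for general matrices, and whether it has a gap-free bound.

These questions are instances of a wider one: how small a factor can a
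deterministic algorithm guarantee at roughly the cost of subspace iteration?
Rank-revealing QR factorizations \cite{Gu96} and Frequent Directions
\cite{Lib13, Gha16} both give about $\sqrt{n}$ for small $k$.
This is the ratio between the Frobenius norm and the $L_2$ norm of a matrix with
a flat spectrum. As far as we know, no deterministic algorithm with a few passes
and nearly linear memory has achieved a smaller exponent.

\subsection{Our Algorithms and Contributions} \label{Subsec: contributions}

Algorithm \ref{Alg: main} has the same outer loop as SPA: it picks a pivot,
projects the data, and repeats. Each pivot is refined by a few power steps.
The new part is the search for the pivot, which is Algorithm \ref{Alg: pivot}
in Section \ref{Sec: pivot}. It cuts the residual into $L \times L$ blocks
and sketches only a sparse pattern of them.

\begin{algorithm}[h]
\caption{Successive projections with block pivots} \label{Alg: main}
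\smallskip
Input: $\A \in \Real^{d \times m}$, integers $1 \le k < n$ and $\ell \ge k$,
and a power of two $L$ with $2 \le L \le \sqrt{n}$ \\
Output: $\Q$, which represents $\B = \Q\Q^\top\A$
\begin{enumerate}[1:]
\item Let $\Q$ be empty and set $q = 1 + \lceil \log_{16} k \rceil$.
\item Let $\R = (\I - \Q\Q^\top)\A$. If $\R = \0$, return $\Q$.
\item Run Algorithm \ref{Alg: pivot} on $\R$ to get a number $\pi$ and
      a vector $\vx$. If $\pi = 0$, return $\Q$.
\item Normalize $(\R\R^\top)^q\vx$ and append it to $\Q$.
\item If $\Q$ has $k$ columns, return it; otherwise, repeat from Step 2.
\end{enumerate}
\end{algorithm}

Our first contribution, and the main one, is Theorem \ref{Theo: main}.
It bounds the error of Algorithm \ref{Alg: main} with no assumption on $\A$.
In particular, the factor $O((kn)^{1/3})$ is attained with memory $\Ot(dk)$
and $\Ot(dmk^2)$ arithmetic operations whenever $k^5 \le n$.
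The algorithm is explicit and does not use fast matrix multiplication.

Our second contribution is to locate the square-root barrier.
Frequent Directions returns, along with $\Q$, a number $\eta$ such that
\begin{equation} \label{Eq: certificate}
\|\A - \Q\Q^\top\A\|_2 \le \eta \le \rho\,\sigma_{k+1}.
\end{equation}
We call $\eta$ a {\it certificate}. Theorem \ref{Theo: lower}(a) shows that
Frequent Directions is essentially optimal among deterministic algorithms with
a certificate, even if they make several passes. An algorithm below the barrier
therefore cannot certify its own error.

Our third contribution is Theorem \ref{Theo: lower}(b), a lower bound that
does not require a certificate and covers every small failure probability.
It answers the gap-free question of \cite{Miz17} in the negative, for SPA and
for every other inexpensive deterministic start.
Table \ref{Tab: summary} collects the results. We do not determine the optimal
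deterministic exponent: our bounds leave it between $1/4$ and $1/3$.

\begin{table}[h]
\caption{Worst-case factor for $n \times n$ matrices and fixed $k$,
with memory $n^{1+o(1)}$ and $n^{o(1)}$ passes.
Factors $n^{o(1)}$ are suppressed in the deterministic rows.}
\label{Tab: summary}
\centering
\begin{tabular}{lll}
\toprule
Algorithm & Factor & Source \\
\midrule
SPA start, any number of power steps & $\ge n^{1/2}$ & Section \ref{Subsec: SPA} \\
Frequent Directions & $\le n^{1/2}$ & \cite{Gha16} \\
Any deterministic one with a certificate & $\ge n^{1/2}$ & Theorem \ref{Theo: lower}(a) \\
Algorithm \ref{Alg: main} & $\le n^{1/3}$ & Theorem \ref{Theo: main} \\
Any deterministic one & $\ge n^{1/4}$ & Theorem \ref{Theo: lower}(b) \\
\midrule
Randomized subspace iteration & $\le 1+\epsilon$ & \cite{Hal11, Mus15} \\
\bottomrule
\end{tabular}
\end{table}

Section \ref{Sec: prelim} fixes the notation and the model of computation.
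Section \ref{Sec: review} reviews earlier methods.
Section \ref{Sec: pivot} describes the pivot search and states the theorems,
and Section \ref{Sec: analysis} proves them.
Section \ref{Sec: summary} lists open questions.

\section{Preliminaries} \label{Sec: prelim}

\subsection{Notation and Definitions} \label{Subsec: notation}

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the $L_2$ and Frobenius norms,
and $\langle \X,\Y \rangle = \mathrm{tr}(\X^\top\Y)$.
The symbols $\I$, $\J$ and $\ve$ stand for the identity, the all-ones matrix
and the all-ones vector. Logarithms are natural unless a base is shown.
The notation $\Ot(\cdot)$ hides powers of $\log (dm)$.

In one {\it pass}, an algorithm reads the columns of $\A$ from left to right.
Its {\it memory} is what it keeps from one column to the next.
Our upper bounds are stated in exact arithmetic, as in \cite{Miz17, Gha16}.
Memory is counted in numbers, and the singular value decomposition (SVD) of an
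$a \times w$ matrix is charged $O(aw\min\{a,w\})$ operations.

Our lower bounds count bits and put no limit on computation.
A deterministic algorithm with $s$ bits has a state in $\{0,1\}^s$.
The next state is any measurable function of the current state, the column
being read, its index and the index of the pass. The output is a function of
the final state. A randomized algorithm is a probability distribution on
deterministic ones, so its random bits are free.
When we compare upper and lower bounds, we regard a stored number as occupying
polylogarithmically many bits. We do not give a rounding error analysis.

\subsection{SVD and Gaussian Matrices}

Let $\sigma_i(\X)$ be the $i$th largest singular value of $\X$, taken to be zero
when $i$ exceeds the rank, and let $\sigma_i = \sigma_i(\A)$.
Let $\X_k$ be the top-$k$ truncated SVD of $\X$. Thus
$\|\X - \X_k\|_2 = \sigma_{k+1}(\X)$ and
$\|\X - \X_k\|_F^2 = \sum_{i>k}\sigma_i(\X)^2$.
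We use three known results. The last two are needed only for the lower bounds.

\begin{lemm}[Chapter 3 of \cite{Hor91}] \label{Lemm: svd}
Let $\Z$ have $m$ columns.
\begin{enumerate}[{\normalfont (a)}]
\item $\sigma_i(\X\Z\Y) \le \|\X\|_2\,\sigma_i(\Z)\,\|\Y\|_2$.
\item $\sigma_{i+1}(\Z + \vx\vy^\top) \le \sigma_i(\Z)$.
\item If $\|\Z\vz\|_2 \le \tau\|\vz\|_2$ on a subspace of dimension $m-i+1$,
      then $\sigma_i(\Z) \le \tau$.
\item $|\langle \X,\Z \rangle| \le \mathrm{rank}(\Z)\,\|\X\|_2\|\Z\|_2$.
\end{enumerate}
\end{lemm}

\begin{lemm}[Section II of \cite{Dav01}] \label{Lemm: gauss}
Let $\G$ be a $d \times m$ matrix of independent standard Gaussian variables.
Then $\Ex\|\G\|_2 \le \sqrt{d} + \sqrt{m}$.
If $\phi$ is $1$-Lipschitz for the Frobenius norm, then
$\Pr[\phi(\G) > \Ex\phi(\G) + u] \le e^{-u^2/2}$ for $u \ge 0$.
\end{lemm}

\begin{lemm}[A case of reverse hypercontractivity \cite{Bor82, Mos13}]
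\label{Lemm: borell}
Let $\vg$ and $\vz$ be independent standard Gaussian vectors in $\Real^d$.
For a bounded measurable $f \ge 0$, put
$(Uf)(\vg) = \Ex_{\vz} f((\vg + \vz)/\sqrt{2})$. Then
\begin{equation*}
\Ex \log (Uf)(\vg) \ge 2\log \Ex\sqrt{f(\vg)}.
\end{equation*}
\end{lemm}

\section{SPA Based Approximation and Frequent Directions} \label{Sec: review}

\subsection{SPA Based Approximation} \label{Subsec: SPA}

SPA \cite{Gil14}, like QR factorization with column pivoting \cite{Bus65},
repeatedly selects the longest column and projects it out.
The algorithm of \cite{Miz17} multiplies the $k$ selected columns by
$(\A\A^\top)^q$ and orthonormalizes the result.
For a general matrix, the power steps may be of no use. Take $m \ge k+4$ and
\begin{equation*}
\A = \left[\begin{array}{cc} 2\I & \0 \\ \0 & \ve^\top \end{array}\right]
\in \Real^{(k+1) \times m},
\end{equation*}
padded with zero rows if a square matrix is wanted.
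SPA selects the first $k$ columns, whose span is invariant under $\A\A^\top$.
The error is therefore $\sqrt{m-k}$ for every $q$, while $\sigma_{k+1} = 2$.

\subsection{Frequent Directions} \label{Subsec: FD}

Frequent Directions is a deterministic sketch with the following guarantee.
We call $w$ its {\it width}.

\begin{lemm}[Liberty \cite{Lib13}] \label{Lemm: FD}
Let $\C$ have $a$ rows and let $w \ge 1$ be an integer.
In one pass, with memory $O(aw)$ and $O(aw)$ amortized operations per column,
Frequent Directions computes $\Sk \in \Real^{a \times 2w}$ such that
\begin{equation*}
\0 \preceq \C\C^\top - \Sk\Sk^\top \preceq \frac{\|\C\|_F^2}{w}\,\I.
\end{equation*}
\end{lemm}

The sketch has no more nonzero columns than $\C$, so its SVD can be computed
within the same cost.
The refined analysis in \cite{Gha16} shows that a sketch of $\A$ of width $k+\ell$
yields $\Q$ and a number $\eta$ with
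\begin{equation} \label{Eq: FD}
\|\A - \Q\Q^\top\A\|_2 \le \eta \le \sigma_{k+1} + \frac{\|\A - \A_k\|_F}{\sqrt{\ell}}.
\end{equation}
Since $\|\A - \A_k\|_F \le \sqrt{n}\,\sigma_{k+1}$, a factor $\rho \ge 2$
and a certificate are obtained with memory $O(d(k + n/\rho^2))$.

The following studies are the closest to ours, and we borrow from several of them.

\begin{itemize}
\item ({\it Sampling along expanders} \cite{Hei14, Bho14, Bha24})
      A matrix of small nuclear norm with evenly spread entries is well
      represented by its entries on an expander.
      Bhattacharjee et al.\ \cite{Bha24} used this principle to obtain
      deterministic spectral algorithms with additive error for matrices with
      bounded entries. We apply it to blocks. To dispense with evenness, we split
      singular vectors into dyadic level sets, a device familiar from spectral
      graph theory \cite{Bil06}.

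\item ({\it Streaming with a large spectral ratio} \cite{Pri24})
      Price and Xun showed that a randomized one-pass algorithm finds the top
      singular vector in nearly linear memory when $\sigma_1/\sigma_2$ is
      polylogarithmic. They also proved a lower bound of
      $\Omega(d^2(\sigma_2/\sigma_1)^4)$ bits for mergeable summaries.
      Our hard input is a noisy version of theirs.

\item ({\it Other lower bounds} \cite{Gha16, Dag19, Li16, Kac23, Zha15})
      These concern one-pass algorithms \cite{Gha16, Dag19},
      linear measurements \cite{Li16, Kac23}, and the deterministic
      communication needed to count large eigenvalues \cite{Zha15}.
\end{itemize}

\section{Efficient Pivot Search} \label{Sec: pivot}

Suppose that $\|\R\|_2$ is much larger than $L\sigma_{k+1}$, and cut $\R$ into
$L \times L$ blocks. A typical block then carries a piece of the leading
component that is larger than $\sigma_{k+1}$, and any such piece is a useful pivot.
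Since $\R$ is close to rank $k$, these pieces cannot all avoid an expander.
We can also shift the expander so that it meets only its share of $\|\R\|_F^2$.
The sketches then need about the same width as in (\ref{Eq: FD}),
but they have $d/L$ rows instead of $d$.

We first define the blocks. Write $L = 2^b$, $\nu = b+1$ and $F = \|\R\|_F > 0$.
Divide the rows into $L$ nonempty groups of size at most $2d/L$.
Divide the columns into $L$ consecutive {\it segments}, each of squared Frobenius
norm exactly $F^2/L$. To make this possible, a column $\vr$ lying across
boundaries is replaced by pieces $\sqrt{t_1}\vr, \sqrt{t_2}\vr, \ldots$ with
$\sum_i t_i = 1$. This can be done during a pass, and it adds fewer than $L$ columns.
It leaves $\R\R^\top$ unchanged, so within the pivot search we keep the name $\R$.
Label the groups and the segments by the elements of $\FF_2^b$.
Let $\R_{ji}$ be the block in group $j$ and segment $i$, and put
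$f_{ji} = \|\R_{ji}\|_F^2$.

The pattern comes from a small-bias distribution.
Its construction is recalled in the Appendix.

\begin{lemm}[Alon, Goldreich, H{\aa}stad and Peralta \cite{Alo92}] \label{Lemm: bias}
For each integer $h \ge 1$ there is an explicit probability distribution $D_h$
on $\FF_2^b$, supported on at most $4^h$ points, such that
$|\sum_{j} D_h(j)(-1)^{\chi \cdot j}| \le b/2^h$ for all nonzero $\chi \in \FF_2^b$.
\end{lemm}

From now on, $h$ is the least integer with $2^h \ge 4k\nu^{7/2}$.
For each {\it level} $\lambda = 0, \ldots, \nu$, let $\SC_\lambda$ be the support
of $D_{h+\lambda}$ and let
\begin{equation} \label{Eq: theta}
\theta_\lambda = \frac{2^\lambda F}{20\nu^2 L\sqrt{\ell}}.
\end{equation}
A shift $\xi \in \FF_2^b$ is {\it light} for segment $i$ at level $\lambda$ if
\begin{equation} \label{Eq: light}
\sum_{j \in i + \xi + \SC_\lambda} f_{ji} \le \frac{2|\SC_\lambda|F^2}{L^2}.
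\end{equation}

\begin{algorithm}[h]
\caption{Block pivot search} \label{Alg: pivot}
\smallskip
Input: A nonzero matrix $\R$ and the parameters $k$, $\ell$ and $L$ \\
Output: $\pi \ge 0$ and, if $\pi > 0$, a unit vector $\vx \in \Real^d$
\begin{enumerate}[1:]
\item Compute $F$ in one pass and all $f_{ji}$ in a second pass.
\item For each level $\lambda$, assign a shift $\xi_\lambda(i)$ to every segment $i$
      greedily: take a shift that is light for the most unassigned segments,
      assign it to them, and repeat.
\item Make a third pass. While reading segment $i$, for every $\lambda$ and every
      $j \in i + \xi_\lambda(i) + \SC_\lambda$ with $f_{ji} > 0$, run
      Frequent Directions on $\R_{ji}$ with width
      $\lceil f_{ji}/\theta_\lambda^2 \rceil$.
\item Let $\pi$ be the largest $L_2$ norm of these sketches, or $0$ if there are none.
      Let $\vx$ be a top left singular vector of a sketch attaining $\pi$,
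      extended by zeros outside its row group. Return $\pi$ and $\vx$.
\end{enumerate}
\end{algorithm}

Step 4 is carried out at the end of each segment. Only the best pair
$(\pi,\vx)$ so far is kept, and the sketches are discarded.
Our main result is as follows.

\begin{theo} \label{Theo: main}
For every $\A \in \Real^{d \times m}$, Algorithm \ref{Alg: main} satisfies (a) and (b).
\begin{enumerate}[{\normalfont (a)}]
\item $\B$ has rank at most $k$, and
      \begin{equation*}
      \|\A - \B\|_2 \le 160\,L\,\sigma_{k+1} + \frac{\|\A - \A_k\|_F}{\sqrt{\ell}}.
      \end{equation*}
\item Let $M = k + k^2\ell/L$. The algorithm makes $O(k\log 2k)$ passes,
      uses memory $\Ot(dM)$ and takes $\Ot(dmkM)$ arithmetic operations.
\end{enumerate}
\end{theo}

The Frobenius term is the same as in (\ref{Eq: FD}),
but for fixed $k$ its cost is divided by $L$.
Balancing the two terms gives the cube root.

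\begin{coro} \label{Coro: cube}
Let $2 \le \rho \le \sqrt{n/k}$. Problem \ref{Prob: main} can be solved
deterministically with factor $161\rho$ in $O(k \log 2k)$ passes with memory
\begin{equation*}
\Ot\Bigl(dk + \frac{k^2dn}{\rho^3}\Bigr).
\end{equation*}
In particular, if $n \ge \max\{8, k^5\}$, the factor $161(kn)^{1/3}$ is attained
with memory $\Ot(dk)$ and $\Ot(dmk^2)$ arithmetic operations.
\end{coro}
\begin{proof}
Let $L$ be the largest power of two not exceeding $\rho$, and let
$\ell = \lceil n/\rho^2 \rceil \ge k$.
Apply Theorem \ref{Theo: main} with $\|\A - \A_k\|_F \le \sqrt{n}\,\sigma_{k+1}$.
For the last claim, take $\rho = (kn)^{1/3}$.
\end{proof}

For $k=1$, the algorithm makes four passes. The sine of the angle between its
output and the top left singular vector is at most $\|\A-\B\|_2/\sigma_1$.
Hence a ratio $\sigma_1/\sigma_2$ of order $n^{1/3}$ suffices to approximate
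that vector deterministically in nearly linear time and memory.

The next theorem limits further improvement.

\begin{theo} \label{Theo: lower}
There is a constant $c_0 > 0$ with the following property.
Let $\rho \ge 1$, $d \ge 146\rho^2$ and $1 \le k \le d/4$.
Consider an algorithm for $d \times d$ matrices that makes $p$ passes with $s$ bits
of memory and returns $\Q$ with at most $k$ orthonormal columns.
\begin{enumerate}[{\normalfont (a)}]
\item If it is deterministic and always returns a number $\eta$ satisfying
      (\ref{Eq: certificate}), then $ps \ge c_0\,d^2/\rho^2$.
\item If it attains the factor $\rho$ with probability at least $1-\delta$
      on every input, where $0 \le \delta \le 1/200$, then
      \begin{equation*}
      ps \ge c_0\,\frac{d}{\rho^4}\,
      \min\Bigl\{kd,\ \rho^2 d,\ \log\frac{1}{\delta}\Bigr\}.
      \end{equation*}
      In particular, $ps \ge c_0\,d^2\min\{k,\rho^2\}/\rho^4$ if it is deterministic.
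\end{enumerate}
\end{theo}

For $2 \le \rho \le \sqrt{d/k}$, part (a) is matched by Frequent Directions,
up to the length of a stored number. So is the deterministic bound in part (b)
when $k \ge \rho^2$. Some restriction to small $k$ is therefore necessary for
an improvement such as Corollary \ref{Coro: cube}.

\section{Rank-$k$ Approximation by Block Pivots} \label{Sec: analysis}

\subsection{Computational Cost of Algorithm \ref{Alg: main}} \label{Subsec: cost}

We first check that the choice of light shifts preserves expansion.
For each level, define the nonnegative $L \times L$ matrix $\W_\lambda$ by
\begin{equation*}
(\W_\lambda)_{ji} = L\,D_{h+\lambda}(j + i + \xi_\lambda(i)).
\end{equation*}
Its $(j,i)$th element is positive exactly when $j \in i + \xi_\lambda(i) + \SC_\lambda$.

\begin{lemm} \label{Lemm: pattern}
At each level, Step 2 of Algorithm \ref{Alg: pivot} uses at most $\nu$ shifts, and
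\begin{equation} \label{Eq: expansion}
\|\W_\lambda - \J\|_2 \le \frac{L}{4k\nu^2\,2^\lambda}.
\end{equation}
\end{lemm}
\begin{proof}
Fix $i$. Since $\sum_j f_{ji} = F^2/L$, the average over $\xi$ of the left side of
(\ref{Eq: light}) is $|\SC_\lambda|F^2/L^2$.
Hence at least half of the shifts are light for $i$.
By double counting, some shift is light for at least half of any given set of segments.
After $\nu$ greedy choices, at most $L/2^\nu < 1$ segments remain.

For a fixed $\xi$, let $\W^\xi$ have the elements $L\,D_{h+\lambda}(j+i+\xi)$.
The vectors $((-1)^{\chi \cdot i})_i$, $\chi \in \FF_2^b$, form an orthogonal
eigenbasis of both $\W^\xi$ and $\J$. For $\chi = 0$, both eigenvalues equal $L$.
For $\chi \ne 0$, the eigenvalue of $\J$ is zero, and that of $\W^\xi$ has modulus
at most $L\nu/2^{h+\lambda}$ by Lemma \ref{Lemm: bias}.
Thus $\|\W^\xi - \J\|_2 \le L\nu/2^{h+\lambda}$.
The columns of $\W_\lambda - \J$ fall into at most $\nu$ sets,
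each forming a submatrix of some $\W^\xi - \J$. Therefore
$\|\W_\lambda - \J\|_2 \le L\nu^{3/2}/2^{h+\lambda}$,
and the choice of $h$ gives (\ref{Eq: expansion}).
\end{proof}

\begin{proof}[{\bf (Proof of Theorem \ref{Theo: main}(b))}]
The residual is not stored. Each of its columns is formed from a column of $\A$
and from $\Q$ in $O(dk)$ operations. One round makes $3+q$ passes,
and there are at most $k$ rounds. A power step takes $O(dm)$ operations.

The distributions $D_{h+\lambda}$ are tabulated once, in
$\Ot(4^{h+\nu}) = \Ot(k^2L^2)$ operations.
Step 2 of Algorithm \ref{Alg: pivot} takes $O(\nu L^3)$ operations.
All tables together have size $O(L^2)$.
As $L^2 \le n$, these costs are within the claimed bounds.

It remains to treat the sketches. By (\ref{Eq: theta}), (\ref{Eq: light}) and
$|\SC_\lambda| \le 4^{h+\lambda}$, the widths for one segment and one level
add up to at most
\begin{equation*}
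L + \frac{2 \cdot 4^{h+\lambda}F^2}{L^2\theta_\lambda^2}
= L + 800 \cdot 4^h\nu^4\ell = L + O(k^2\ell\nu^{11}).
\end{equation*}
Each sketch has at most $2d/L$ rows, and there are $\nu+1$ levels.
By Lemma \ref{Lemm: FD}, the memory and the amortized work per column are both
$O(d(\nu + k^2\ell\nu^{12}/L))$. There are at most $m+L \le 2m$ columns,
which completes the proof.
\end{proof}

\begin{remark}
If $\A$ may be overwritten by the residual, the operation count falls to
$\Ot(dmk(1 + k^2\ell/L))$. For $n \ge \max\{8,k^7\}$, the factor
$O((k^2n)^{1/3})$ is then attained in $\Ot(dmk)$ operations,
which is the cost of SPA up to logarithms.
\end{remark}

\subsection{Properties of the Approximation Produced by Algorithm \ref{Alg: main}}
\label{Subsec: properties}

The first proposition is the core of the analysis.
It says that, if the search finds no large pivot, then the residual is small.

\begin{prop} \label{Prop: pivot}
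The output of Algorithm \ref{Alg: pivot} satisfies (a) and (b).
\begin{enumerate}[{\normalfont (a)}]
\item $\|\R^\top\vx\|_2 \ge \pi$ if $\pi > 0$.
\item $\displaystyle \|\R\|_2 \le 40L\bigl(\pi + \sigma_{k+1}(\R)\bigr)
      + \frac{\|\R - \R_k\|_F}{2\sqrt{\ell}}$.
\end{enumerate}
\end{prop}
\begin{proof}
Both claims depend on $\R$ only through $\R\R^\top$ and the output,
so we may work with the matrix whose columns have been split.
Let $\Sk$ be the sketch attaining $\pi$, let $\R_{ji}$ be its block, and let
$\vx_j$ be the part of $\vx$ in group $j$. Lemma \ref{Lemm: FD} gives
$\|\R^\top\vx\|_2 \ge \|\R_{ji}^\top\vx_j\|_2 \ge \|\Sk^\top\vx_j\|_2 = \pi$,
which is (a). The same lemma and the choice of the widths give
\begin{equation} \label{Eq: block}
\|\R_{ji}\|_2 \le \pi + \theta_\lambda
\quad \mbox{whenever} \ (\W_\lambda)_{ji} > 0.
\end{equation}

To prove (b), we first compress each block to a scalar.
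Put $\Delta = \|\R\|_2$ and $\tau = \sigma_{k+1}(\R)$.
Let $\vu$ and $\vv$ be the first left and right singular vectors in the SVD
defining $\R_k$. Let $a_j$ be the norm of the part of $\vu$ in group $j$,
and $c_i$ the norm of the part of $\vv$ in segment $i$.
Then $\va$ and $\vc$ are nonnegative unit vectors in $\Real^L$.
We can write $\vu = \X\va$ and $\vv = \Y\vc$, where the $j$th column of $\X$ is
a unit vector supported on group $j$, and the $i$th column of $\Y$ is a unit vector
supported on segment $i$. Both $\X$ and $\Y$ have orthonormal columns.
The matrix $\Z = \X^\top\R_k\Y$ satisfies
\begin{equation} \label{Eq: Z}
\mathrm{rank}(\Z) \le k, \qquad \|\Z\|_2 \le \Delta, \qquad
\va^\top\Z\vc = \Delta, \qquad |z_{ji}| \le \|\R_{ji}\|_2 + \tau.
\end{equation}

Next, we split $\va$ by the size of its elements.
Let $\va^0$ retain the elements with $a_j\sqrt{L} \le 1$.
For $1 \le \alpha \le \lceil b/2 \rceil$, let $\va^\alpha$ retain those with
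$2^{\alpha-1} < a_j\sqrt{L} \le 2^\alpha$. The other elements are set to zero.
Then $\va = \sum_\alpha \va^\alpha$ has at most $\nu$ terms, and
\begin{equation} \label{Eq: levels}
\|\va^\alpha\|_2 \le 1, \qquad
\|\va^\alpha\|_\infty \le \frac{2^\alpha}{\sqrt{L}}, \qquad
\|\va^\alpha\|_1 \le \frac{2\sqrt{L}}{2^\alpha}.
\end{equation}
For $\alpha \ge 1$, the last bound holds because each retained element satisfies
$a_j \le a_j^2\sqrt{L}/2^{\alpha-1}$.
Split $\vc = \sum_\beta \vc^\beta$ in the same way.

Fix $\alpha$ and $\beta$, and use the level $\lambda = \alpha + \beta \le \nu$.
Let $\C$ have the elements $a^\alpha_j z_{ji} c^\beta_i$, so that
\begin{equation*}
(\va^\alpha)^\top\Z\vc^\beta = \langle \J,\C \rangle
= \langle \J - \W_\lambda,\C \rangle + \langle \W_\lambda,\C \rangle.
\end{equation*}
The matrix $\C$ is $\Z$ multiplied on both sides by diagonal matrices.
By (\ref{Eq: Z}) and (\ref{Eq: levels}), it has rank at most $k$ and
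$\|\C\|_2 \le 2^\lambda\Delta/L$.
Lemma \ref{Lemm: svd}(d) and (\ref{Eq: expansion}) give
\begin{equation} \label{Eq: first}
\langle \J - \W_\lambda,\C \rangle
\le k \cdot \frac{L}{4k\nu^2\,2^\lambda} \cdot \frac{2^\lambda\Delta}{L}
= \frac{\Delta}{4\nu^2}.
\end{equation}
For the other term, (\ref{Eq: expansion}) and (\ref{Eq: levels}) give
\begin{equation*}
(\va^\alpha)^\top\W_\lambda\vc^\beta
\le \|\va^\alpha\|_1\|\vc^\beta\|_1 + \|\W_\lambda - \J\|_2
\le \frac{5L}{2^\lambda}.
\end{equation*}
Since $\W_\lambda$, $\va^\alpha$ and $\vc^\beta$ are nonnegative,
it follows from (\ref{Eq: block}), (\ref{Eq: Z}) and (\ref{Eq: theta}) that
\begin{equation} \label{Eq: second}
\langle \W_\lambda,\C \rangle
\le \frac{5L}{2^\lambda}(\pi + \tau + \theta_\lambda)
= \frac{5L(\pi+\tau)}{2^{\alpha+\beta}} + \frac{F}{4\nu^2\sqrt{\ell}}.
\end{equation}

We add (\ref{Eq: first}) and (\ref{Eq: second}) over the at most $\nu^2$ pairs
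$(\alpha,\beta)$. As $\sum_{\alpha,\beta} 2^{-\alpha-\beta} \le 4$, we obtain
\begin{equation*}
\Delta \le \frac{\Delta}{4} + 20L(\pi+\tau) + \frac{F}{4\sqrt{\ell}}.
\end{equation*}
Finally, $F \le \sqrt{k}\,\Delta + \|\R - \R_k\|_F$ and $\ell \ge k$. Hence
$\Delta/2 \le 20L(\pi+\tau) + \|\R - \R_k\|_F/(4\sqrt{\ell})$, which is (b).
\end{proof}

The bound in (b) contains $\sigma_{k+1}(\R)$, which the algorithm does not know.
This is why it gives no certificate.

A large pivot may be orthogonal to the first singular vector.
The next proposition shows that it still removes one of the large singular values.

\begin{prop} \label{Prop: deflation}
Let $\R \in \Real^{d \times m}$, $1 \le j \le k$, and let $\vx$ be a unit vector with
$\|\R^\top\vx\|_2 > 2\sigma_{j+1}(\R)$.
Let $\vu$ be $(\R\R^\top)^q\vx$ normalized, where $q = 1 + \lceil \log_{16}k \rceil$,
and let $\R' = (\I - \vu\vu^\top)\R$. Then
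\begin{equation*}
\sigma_j(\R') \le \gamma\,\sigma_{j+1}(\R),
\qquad \gamma = \Bigl(1 - \frac{1}{4k}\Bigr)^{-1/2}.
\end{equation*}
\end{prop}
\begin{proof}
Put $\tau = \sigma_{j+1}(\R)$ and $\vy = \R^\top(\R\R^\top)^{q-1}\vx$.
Jensen's inequality gives
\begin{equation*}
\|\vy\|_2^2 = \vx^\top(\R\R^\top)^{2q-1}\vx
\ge \|\R^\top\vx\|_2^{4q-2} > (2\tau)^{4q-2}.
\end{equation*}
Let $\VC$ be the orthogonal complement of the first $j$ right singular vectors of $\R$.
The projection of $\vy$ onto $\VC$ has squared norm at most
$\tau^{4q-2} \le 4^{-(2q-1)}\|\vy\|_2^2 \le \|\vy\|_2^2/(4k)$.
In particular, $\vy \notin \VC$, so $\VC$ and $\vy$ span a subspace of dimension $m-j+1$.

Take $\vz = \vw + t\vy$ in this subspace, with $\vw \in \VC$. Minimizing over $t$ gives
\begin{equation*}
\|\vz\|_2^2 \ge \|\vw\|_2^2 - \frac{(\vw^\top\vy)^2}{\|\vy\|_2^2}
\ge \Bigl(1 - \frac{1}{4k}\Bigr)\|\vw\|_2^2.
\end{equation*}
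Since $\R\vy$ is a multiple of $\vu$, we have $\R'\vy = \0$. Thus
$\|\R'\vz\|_2 = \|\R'\vw\|_2 \le \tau\|\vw\|_2 \le \gamma\tau\|\vz\|_2$.
The claim follows from Lemma \ref{Lemm: svd}(c).
\end{proof}

\begin{proof}[{\bf (Proof of Theorem \ref{Theo: main}(a))}]
If $\pi > 0$, the vector in Step 4 of Algorithm \ref{Alg: main} is nonzero by
Proposition \ref{Prop: pivot}(a). It lies in the range of $\R$,
so the columns of $\Q$ stay orthonormal.
Let $\R^{(r)}$ be the residual when $\Q$ has $r$ columns.
By Lemma \ref{Lemm: svd}(a), its singular values do not increase with $r$,
and they are at most those of $\A$.

If some residual is zero, there is nothing to prove.
If some call of Algorithm \ref{Alg: pivot} returns $\pi \le 3\sigma_{k+1}$,
Proposition \ref{Prop: pivot}(b) gives the desired bound for that residual,
and hence for the final one.

In the remaining case, there are $k$ calls and each returns $\pi > 3\sigma_{k+1}$.
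Bernoulli's inequality gives $\gamma^k \le (3/4)^{-1/2} < 3/2$. We claim that
\begin{equation*}
\sigma_{k-r+1}(\R^{(r)}) \le \gamma^r\sigma_{k+1}
\quad \mbox{for} \ r = 0, \ldots, k.
\end{equation*}
This is clear for $r = 0$. If it holds for some $r < k$, the next pivot satisfies
\begin{equation*}
\|(\R^{(r)})^\top\vx\|_2 \ge \pi > 3\sigma_{k+1} \ge 2\sigma_{k-r+1}(\R^{(r)}),
\end{equation*}
and Proposition \ref{Prop: deflation} with $j = k-r$ proves it for $r+1$.
At $r = k$, we get $\|\A - \B\|_2 \le \frac{3}{2}\sigma_{k+1}$.
\end{proof}

\subsection{Lower Bounds} \label{Subsec: lower}

Set $t = \lceil 145\rho^2 \rceil$ and $r = \lfloor d/t \rfloor$.
Then $t \le 146\rho^2 \le d$ and $r \ge d/(2t)$.
Let $\G$ be a $d \times tr$ standard Gaussian matrix, viewed as $t$ consecutive
batches of $r$ columns, and let $\vg \in \Real^d$ be an independent standard
Gaussian vector. We consider two distributions of $(\A,\vg)$.
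\begin{itemize}
\item Under $P_0$, we have $\A = \G$.
\item Under $P_1$, one column $\vz_i$ of each batch $i$ of $\G$ is chosen
      uniformly and independently, and is replaced by $(\vg + \vz_i)/\sqrt{2}$.
\end{itemize}
Zero columns are appended to make $\A$ square; they play no role.

Fix a deterministic algorithm. Its {\it transcript} $T$ is the list of its states
at the end of every batch in every pass. It has $pts$ bits and determines the output.
The algorithm may well distinguish $P_1$ from $P_0$ on most inputs.
We show that it cannot do so on all but a tiny fraction.
The averaging over columns in (\ref{Eq: entropy}) is as in \cite{Pri24};
Lemma \ref{Lemm: borell} lets us use it for any number of passes.

\begin{prop} \label{Prop: reverse}
Let $\EC$ be an event determined by $(T,\vg)$ with $P_0(\EC) \ge 1/2$. Then
\begin{equation*}
P_1(\EC) \ge \tfrac{1}{4}\,e^{-2pts/r}.
\end{equation*}
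\end{prop}
\begin{proof}
Fix a value $\omega$ of $T$ with $P_0(\omega) > 0$.
An input has this transcript exactly when each batch, in each pass, takes the
prescribed incoming state to the prescribed outgoing state.
The set of such inputs is thus a product $\RC_1 \times \cdots \times \RC_t$
of sets of batches. Let $\mu_i$ be the standard Gaussian measure of $\RC_i$,
so that $P_0(\omega) = \prod_i \mu_i$.

Condition a Gaussian batch on lying in $\RC_i$ and pick one of its columns uniformly.
Let $f_i \le 1/\mu_i$ be the density of that column with respect to the standard
Gaussian measure. The conditioned batch has relative entropy $\log(1/\mu_i)$
with respect to the unconditioned one. Relative entropy is convex, and it is
superadditive over the columns because the reference measure is a product. Hence
\begin{equation} \label{Eq: entropy}
\Ex[f_i(\vg)\log f_i(\vg)] \le \frac{1}{r}\log\frac{1}{\mu_i}.
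\end{equation}
Jensen's inequality under the density $f_i$ gives
$\Ex\sqrt{f_i} \ge \exp(-\frac{1}{2}\Ex[f_i\log f_i])$.
Together with Lemma \ref{Lemm: borell} and (\ref{Eq: entropy}), this yields
\begin{equation} \label{Eq: reverse}
-\Ex\log (Uf_i)(\vg) \le \frac{1}{r}\log\frac{1}{\mu_i}.
\end{equation}

Under $P_1$, the batches are independent given $\vg$, and batch $i$ lies in $\RC_i$
with conditional probability $\mu_i\,(Uf_i)(\vg)$. Therefore
$P_1(\omega \mid \vg) = P_0(\omega)\prod_i (Uf_i)(\vg)$.
The vector $\vg$ has the same law under both distributions, and it is independent
of $T$ under $P_0$. Let $K$ be the relative entropy of the law of $(T,\vg)$ under
$P_0$ with respect to its law under $P_1$. Summing (\ref{Eq: reverse}) over $i$ gives
\begin{equation*}
K = \sum_\omega P_0(\omega)\,\Ex\log\frac{P_0(\omega)}{P_1(\omega \mid \vg)}
\le \frac{1}{r}\sum_\omega P_0(\omega)\log\frac{1}{P_0(\omega)} \le \frac{pts}{r}.
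\end{equation*}
The data processing inequality for the indicator of $\EC$ gives
$K \ge P_0(\EC)\log(1/P_1(\EC)) - \log 2$, and the claim follows.
\end{proof}

\begin{proof}[{\bf (Proof of Theorem \ref{Theo: lower})}]
In part (b), we fix the random bits so that the failure probability under $P_1$
is at most $\delta$. The algorithm is then deterministic in both parts.
Let $\EC$ be the event $\|(\I - \Q\Q^\top)\vg\|_2^2 \ge d/2$.
Under $P_0$ and given $\Q$, this squared norm is a chi-squared variable with between
$3d/4$ and $d$ degrees of freedom. By Chebyshev's inequality,
$P_0(\EC) \ge 1 - 32/d \ge 3/4$.

Under $P_1$, let $\vy$ be the unit vector with the value $t^{-1/2}$ at the $t$
replaced columns. Then
\begin{equation} \label{Eq: planted}
\A = \sqrt{t/2}\;\vg\vy^\top + \G\D,
\end{equation}
where $\D$ is diagonal with elements $1$ or $1/\sqrt{2}$.
Moreover, $\G\D\vy = \vz/\sqrt{2}$ for the standard Gaussian vector
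$\vz = t^{-1/2}\sum_i \vz_i$. Since $\Ex\|\vz\|_2 \le \sqrt{d} \le \sqrt{td}/8$,
Lemma \ref{Lemm: gauss} gives $\|\vz\|_2 \le \sqrt{td}/4$ outside an event of
probability at most $e^{-td/128}$. If this bound and $\EC$ both hold, then
\begin{equation} \label{Eq: large error}
\|\A - \Q\Q^\top\A\|_2 \ge \|(\I - \Q\Q^\top)\A\vy\|_2
\ge \frac{\sqrt{td}}{2} - \frac{\sqrt{td}}{4} > 3\rho\sqrt{d}.
\end{equation}

We show (a). Let $\EC'$ be the event that $\EC$ holds and $\eta \le 3\rho\sqrt{d}$.
Under $P_0$, we have $\eta \le \rho\|\G\|_2$, so Lemma \ref{Lemm: gauss} gives
$P_0(\EC') \ge 3/4 - e^{-d/2} \ge 1/2$.
On $\EC'$, (\ref{Eq: large error}) would contradict (\ref{Eq: certificate}).
Hence $P_1(\EC') \le e^{-td/128}$. By Proposition \ref{Prop: reverse},
\begin{equation*}
\frac{2pts}{r} \ge \frac{td}{128} - \log 4 \ge \frac{td}{256}.
\end{equation*}
Thus $ps \ge rd/512 \ge d^2/(1024\,t)$, which proves (a).

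We show (b). By (\ref{Eq: planted}) and Lemma \ref{Lemm: svd}(a) and (b),
$\sigma_{k+1}(\A) \le \sigma_k(\G)$ under $P_1$.
The function $(\sum_{i \le k}\sigma_i(\G)^2)^{1/2}$ is a norm bounded by the
Frobenius norm, so it is $1$-Lipschitz. Its mean is at most $2\sqrt{kd}$,
and it is at least $\sqrt{k}\,\sigma_k(\G)$. By Lemma \ref{Lemm: gauss},
$\sigma_{k+1}(\A) \le 3\sqrt{d}$ outside an event of probability at most $e^{-kd/2}$.
The algorithm fails whenever this bound and (\ref{Eq: large error}) both hold.
Proposition \ref{Prop: reverse} therefore gives
\begin{equation*}
\delta \ge \tfrac{1}{4}\,e^{-2pts/r} - e^{-kd/2} - e^{-td/128}.
\end{equation*}
Put $\Lambda = \min\{kd/2,\ \rho^2d,\ \log(1/\delta)\}$. As $td/128 \ge \rho^2d$,
we get $12e^{-\Lambda} \ge e^{-2pts/r}$.
Since $\Lambda \ge \log 200 \ge 2\log 12$, it follows that $2pts/r \ge \Lambda/2$.
Thus $ps \ge d\Lambda/(8t^2)$, which proves (b).
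\end{proof}

\subsection{Relationship with Randomized Subspace Iteration}

We return to the question of Mizutani and Tanaka. Let $\A$ be $d \times d$,
and let $k$ and $q$ be $d^{o(1)}$. Suppose that the start is computed by any
deterministic rule, and that the whole algorithm uses $d^{o(1)}$ passes and
$d^{1+o(1)}$ bits. This allows column pivoting, as well as oversampling by
$d^{o(1)}$ columns. Theorem \ref{Theo: lower}(b) shows that the worst-case factor
is at least $d^{1/4-o(1)}$. The gap-free bound $O(d^{1/(4q+2)})$ is therefore
unattainable for every $q \ge 1$.

The theorem also describes the passage from randomized to deterministic algorithms.
For a constant factor, it says that $p$ passes with $s$ bits leave a failure
probability of at least $\exp(-O(1 + ps/d))$, until $ps$ reaches the order of $d^2$.
Subspace iteration has a failure probability that decays exponentially in the
number of oversampled columns \cite{Hal11}. Up to logarithmic factors in the exponent,
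no other use of the same resources does better.

\section{Summary and Future Research} \label{Sec: summary}

We have given a deterministic rank-$k$ approximation algorithm for general matrices.
For small $k$, it has nearly the cost of subspace iteration and a factor of order
$n^{1/3}$. With nearly linear memory and few passes, deterministic algorithms with
a certificate cannot go below the exponent $1/2$, and no deterministic algorithm
can go below $1/4$. The results are asymptotic. The logarithmic factors in
Section \ref{Subsec: cost} are large, and we report no experiments.
The following questions remain.

\begin{itemize}
\item For fixed $k$, the least product of passes and memory lies between
      $n^2/\rho^4$ and $n^2/\rho^3$, up to logarithms, when $\rho \le n^{1/3}$.
      We conjecture that the upper bound is the right one, but we have not proved it.

\item Algorithm \ref{Alg: main} finds one direction per round and pays $k^2$
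      for its pattern. It is open whether Frequent Directions can be improved
      in the whole range $k \ll \rho^2$ that Theorem \ref{Theo: lower} permits.

\item Theorem \ref{Theo: lower} does not constrain algorithms with random access
      and unlimited memory. Whether they can attain a constant factor
      deterministically in $\Ot(dmk)$ operations is open; see also \cite{Bha24}.
\end{itemize}

\appendix
\section*{Appendix \quad Proof of Lemma \ref{Lemm: bias}}

This is the powering construction of \cite{Alo92}.
Choose $x$ and $y$ uniformly and independently from the field with $2^h$ elements,
and let $\mathrm{Tr}$ be its trace to $\FF_2$. Let $D_h$ be the distribution of
\begin{equation*}
j = \bigl(\mathrm{Tr}(y), \mathrm{Tr}(xy), \ldots, \mathrm{Tr}(x^{b-1}y)\bigr) \in \FF_2^b.
\end{equation*}
It is tabulated by running through the $4^h$ pairs $(x,y)$.
For $\chi \ne 0$, we have $\chi \cdot j = \mathrm{Tr}(y\,\psi(x))$, where
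$\psi(x) = \sum_{i=0}^{b-1}\chi_i x^i$ is a nonzero polynomial of degree less than $b$.
If $\psi(x) \ne 0$, this bit is uniform over the choice of $y$. Otherwise, it is zero.
Hence $\Ex(-1)^{\chi \cdot j} = \Pr[\psi(x) = 0] \le b/2^h$. \qed

\begin{thebibliography}{99}

\bibitem{Alo92} N.~Alon, O.~Goldreich, J.~H{\aa}stad, and R.~Peralta.
Simple constructions of almost $k$-wise independent random variables.
{\it Random Structures \& Algorithms}, 3(3):289--304, 1992.

\bibitem{Bha24} R.~Bhattacharjee, G.~Dexter, C.~Musco, A.~Ray, S.~Sachdeva, and D.~P. Woodruff.
Universal matrix sparsifiers and fast deterministic algorithms for linear algebra.
In {\it ITCS}, 2024. arXiv:2305.05826.

\bibitem{Bho14} S.~Bhojanapalli and P.~Jain.
Universal matrix completion. In {\it ICML}, 2014.

\bibitem{Bil06} Y.~Bilu and N.~Linial.
Lifts, discrepancy and nearly optimal spectral gap.
{\it Combinatorica}, 26(5):495--519, 2006.

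\bibitem{Bor82} C.~Borell.
Positivity improving operators and hypercontractivity.
{\it Mathematische Zeitschrift}, 180:225--234, 1982.

\bibitem{Bus65} P.~Businger and G.~H. Golub.
Linear least squares solutions by Householder transformations.
{\it Numerische Mathematik}, 7:269--276, 1965.

\bibitem{Dag19} Y.~Dagan, G.~Kur, and O.~Shamir.
Space lower bounds for linear prediction in the streaming model.
In {\it COLT}, 2019. arXiv:1902.03498.

\bibitem{Dav01} K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces.
In {\it Handbook of the Geometry of Banach Spaces}, volume~1. North-Holland, 2001.

\bibitem{Gha16} M.~Ghashami, E.~Liberty, J.~M. Phillips, and D.~P. Woodruff.
Frequent Directions: Simple and deterministic matrix sketching.
{\it SIAM Journal on Computing}, 45(5):1762--1792, 2016.

\bibitem{Gil14} N.~Gillis and S.~A. Vavasis.
Fast and robust recursive algorithms for separable nonnegative matrix factorization.
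{\it IEEE Transactions on Pattern Analysis and Machine Intelligence}, 36(4):698--714, 2014.

\bibitem{Gu96} M.~Gu and S.~C. Eisenstat.
Efficient algorithms for computing a strong rank-revealing QR factorization.
{\it SIAM Journal on Scientific Computing}, 17(4):848--869, 1996.

\bibitem{Hal11} N.~Halko, P.-G. Martinsson, and J.~A. Tropp.
Finding structure with randomness: Probabilistic algorithms for constructing
approximate matrix decompositions. {\it SIAM Review}, 53(2):217--288, 2011.

\bibitem{Hei14} E.~Heiman, G.~Schechtman, and A.~Shraibman.
Deterministic algorithms for matrix completion.
{\it Random Structures \& Algorithms}, 45(2):306--317, 2014.

\bibitem{Hor91} R.~A. Horn and C.~R. Johnson.
{\it Topics in Matrix Analysis}. Cambridge University Press, 1991.

\bibitem{Kac23} P.~Kacham and D.~P. Woodruff.
Lower bounds on adaptive sensing for matrix recovery.
In {\it NeurIPS}, 2023. arXiv:2311.17281.

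\bibitem{Li16} Y.~Li and D.~P. Woodruff.
Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings.
In {\it APPROX/RANDOM}, 2016.

\bibitem{Lib13} E.~Liberty.
Simple and deterministic matrix sketching. In {\it KDD}, 2013.

\bibitem{Miz17} T.~Mizutani and M.~Tanaka.
Efficient preconditioning for noisy separable NMFs by successive projection based
low-rank approximations. arXiv:1710.00387, 2017.

\bibitem{Mos13} E.~Mossel, K.~Oleszkiewicz, and A.~Sen.
On reverse hypercontractivity.
{\it Geometric and Functional Analysis}, 23(3):1062--1097, 2013.

\bibitem{Mus15} C.~Musco and C.~Musco.
Randomized block Krylov methods for stronger and faster approximate singular value
decomposition. In {\it NIPS}, 2015.

\bibitem{Pri24} E.~Price and Z.~Xun.
Spectral guarantees for adversarial streaming PCA.
In {\it FOCS}, 2024. arXiv:2408.10332.

\bibitem{Woo14} D.~P. Woodruff.
Sketching as a tool for numerical linear algebra.
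{\it Foundations and Trends in Theoretical Computer Science}, 10(1--2):1--157, 2014.

\bibitem{Zha15} Y.~Zhang, M.~J. Wainwright, and M.~I. Jordan.
Distributed estimation of generalized matrix rank: Efficient algorithms and lower bounds.
In {\it ICML}, 2015. arXiv:1502.01403.

\end{thebibliography}

\end{document}
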